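# Two-stage adaptive conditional selection and the exact signal threshold for sparse high-dimensional multivariate regression with an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** This article concerns the identification of the nonzero coefficients in a multivariate regression model whose numbers of responses and covariates may both be exponentially large. Chen and Jiang (2020) proved selection consistency for normal errors and signals of order larger than $n^{-1/6}$. We drop normality, impose no moments on the errors, and determine the smallest signal that permits selection consistency, including its constant. The threshold covers correlated fixed designs and depends on the errors only through the Fisher information matrix of their joint distribution. Above it, a polynomial-time two-stage adaptive conditional selection (TACS) procedure succeeds without knowing the error distribution, the sparsity or the signal size. Below it, every procedure fails in the worst case with probability tending to one, even if the error distribution is known. Examples show that the gain over all response-by-response procedures can be arbitrarily large, even for uncorrelated errors with normal margins.

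**Keywords** Adaptive estimation · Fisher information matrix · Multivariate regression · Screen and clean · Selection consistency · Sharp threshold

## 1 Introduction

We study the regression model

$$Y=X\mathcal B+E. \tag{1}$$

Here $Y$ is an $n\times q$ response matrix, $X$ is a fixed $n\times p$ design, and each column of $\mathcal B$ has at most $s$ nonzero entries. The rows of $E$ are independent copies of a random vector $\boldsymbol e=(e_1,\dots,e_q)^\top$ with an unknown distribution. The task is to find the support $\mathcal S_0$ of $\mathcal B$.

A typical instance is eQTL mapping, where the responses are expression levels and the covariates are genetic markers. The effects are small, and the errors of different genes are dependent and often far from normal. It is therefore useful to know how small an identifiable effect can be, and how much the dependence helps.

For normal errors, Chen and Jiang (2020) proposed two-stage sequential conditional selection (TSCS), which selects first in the marginal models and then in the conditional models of each response given the others. Their Theorem 1 gives selection consistency when $\ln p=O(n^\kappa)$ with $\kappa<1/3$, $s=O(n^c)$ with $c<1/6$, and the signals are at least of order $n^{-1/6+\delta}$. It requires a condition of irrepresentable type. The second stage also requires exact recovery of the error graph, which they obtain for $q=o(\ln p)$. They left open a proof that conditioning improves selection.

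Other related work falls into two groups. The first group exploits the dependence among the responses through a precision matrix; see Rothman et al. (2010), Lee and Liu (2012), Wang (2015) and Perrot-Dockès et al. (2018). Its theory supplies sufficient conditions for consistency, but does not locate the threshold for selecting the entries of $\mathcal B$.

The second group treats a single response. Exact constants are known for the normal means model (Butucea et al. 2018) and for independent normal designs with $s=O(\ln p)$ (Roy et al. 2022). Ndaoud and Tsybakov (2020) obtained optimal orders in polynomial time. For normal errors and sparse Gram matrices, Jin et al. (2014) found the optimal Hamming error when the support is drawn at random. With an unknown error distribution, efficient estimation goes back to Bickel (1982), and robust high-dimensional methods include those of Fan et al. (2014), Zhao et al. (2014) and Loh (2021). Methods of this group, applied to each response separately, cannot use the joint distribution of the errors.

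We make three contributions.

1. We show that the efficient influence function of a $q$-dimensional error distribution can be learned well enough for exact selection, even when $q$ is exponentially large.
2. We obtain matching upper and lower bounds on the signal threshold, with the exact constant, for arbitrary supports, correlated covariates and dependent non-normal errors.
3. We quantify the advantage of conditional over marginal selection. This answers the efficiency question of Chen and Jiang in terms of the best procedures of each kind.

To our knowledge, the threshold in item 2 has not appeared in the literature.

Section 2 develops the procedure, Section 3 states its properties, and Section 4 works out examples. The proofs are in the Appendix.

## 2 The two-stage adaptive conditional selection procedure

We begin with notation. The columns of $X$ have mean zero and squared norm $n$. The rows of $X,Y,E$ are $\boldsymbol x_i,\boldsymbol y_i,\boldsymbol e_i$. Put

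$$L=\ln(pq),\qquad \lambda=\sqrt{L/n},\qquad K=\max_{i,k}|x_{ik}|.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $|\cdot|_\infty$ for the largest absolute entry, and $\iota_j$ for a coordinate vector. For a function $g$ on $\mathbb R^q$, let $\mathrm Eg=\mathrm Eg(\boldsymbol e)$ and $\|g\|_2^2=\mathrm Eg^2$, with $g$ held fixed if it is random. A $p\times q$ matrix is also viewed as a vector indexed by the entries $u=(k,j)$. The set $\mathcal A_u$ consists of the $p\times q$ matrices $v$ with $v_u\ne0$ and with no entry of absolute value in $(0,1)$.

The procedure rests on the following observation. Suppose that $\boldsymbol e$ has density $f$, score $\psi=-\nabla f/f$ and Fisher information matrix $J=\mathrm E\psi\psi^\top$. For bounded Lipschitz $g$, integration by parts gives

$$\mathrm E\nabla g=\mathrm E(g\psi). \tag{2}$$

The component $\psi_j$ is the score of the conditional density of $e_j$ given the other errors. Under normality, $J$ is the precision matrix and $\psi_j/J_{jj}$ is the error of the conditional model used in TSCS.

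Let $\Gamma=J^{-1}$ and $\phi=\Gamma\psi$. If $\mathrm E\nabla g=\iota_j$, then (2) gives $\mathrm E(g\phi_j)=\Gamma_{jj}$, and hence

$$\mathrm Eg^2=\Gamma_{jj}+\|g-\phi_j\|_2^2 .$$

Thus the efficient influence function $\phi_j$ can be found by constrained least squares. There is no need to estimate $f$ or to invert a $q\times q$ matrix.

The tuning constants are $\tau\in(0,1/2]$ and two integers $R$ and $D$. Each observation is assigned independently to a first subsample with probability $\tau$, and otherwise to a second. The subsamples have sizes $n_1,n_2$, and averages over them are written $\mathbb P_1,\mathbb P_2$.

*The pilot step.* For each $j$, let $(\hat\alpha_j,\hat{\boldsymbol\beta}_j)$ minimize

$$\mathbb P_1\ln\cosh(y_j-\alpha-\boldsymbol x^\top\boldsymbol\beta)+8\sqrt{L/n_1}\,(|\alpha|+\|\boldsymbol\beta\|_1). \tag{3}$$

Put $\hat{\mathcal B}=(\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_q)$ and $\hat{\boldsymbol e}_i=\boldsymbol y_i-\hat{\mathcal B}^\top\boldsymbol x_i$. Let $\hat\theta_k$ minimize $|X^\top X\theta/n-\iota_k|_\infty$ subject to $\|\theta\|_1\le D$. Set $\tilde x_{ik}=\boldsymbol x_i^\top\hat\theta_k$ and $\hat\Theta_{kk'}=\mathbb P_2\tilde x_k\tilde x_{k'}$.

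*The $\phi$-step.* For $T\subset\{1,\dots,q\}$ with $|T|\le D$, the *atoms* on $T$ are the functions

$$1,\qquad \tanh z_l\ \ (l\in T),\qquad \cos(\omega^\top z_T),\ \sin(\omega^\top z_T)\ \ \big(\omega\in(D^{-1}\mathbb Z\cap[-D,D])^T\big).$$

Let $\mathcal G_D(T)$ consist of their linear combinations with coefficients of $\ell_1$ norm at most $D$, and let $\mathcal G_D=\bigcup_T\mathcal G_D(T)$. Choose $\hat g_j\in\mathcal G_D$ to minimize $\mathbb P_1g(\hat{\boldsymbol e})^2$ subject to

$$\mathbb P_1g(\hat{\boldsymbol e})=0,\qquad \mathbb P_1\nabla g(\hat{\boldsymbol e})=\iota_j. \tag{4}$$

Define $\hat\Gamma_{jj'}=\mathbb P_1\hat g_j(\hat{\boldsymbol e})\hat g_{j'}(\hat{\boldsymbol e})$, $\hat V_{(k,j),(k',j')}=\hat\Theta_{kk'}\hat\Gamma_{jj'}$ and

$$W_{kj}=\hat{\mathcal B}_{kj}+\mathbb P_2\,\tilde x_k\,\hat g_j(\hat{\boldsymbol e}). \tag{5}$$

*Windows and classes.* Join two covariates if $|\hat\Theta_{kk'}|>1/R$, and two responses if $|\hat\Gamma_{jj'}|>1/R$. The *window* $N_u$ of $u=(k,j)$ is the product of the balls of radius $R^2$ around $k$ and $j$ in these two graphs. Put

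$$\|v\|_u^2=v_{N_u}^\top(\hat V_{N_uN_u})^{-1}v_{N_u},\qquad \hat\rho_u=\min_{v\in\mathcal A_u}\|v\|_u^2,\qquad \hat\gamma_u=\hat V_{uu}.$$

The *type* of $u$ is the pair $(\lfloor\tau^{-1}\ln\hat\rho_u\rfloor,\lfloor\tau^{-1}\ln\hat\gamma_u\rfloor)$. Let $r_u$ be the number of entries of that type in the column of $u$, rounded down to a power of two. The *class* $\mathcal C(u)$ consists of all entries with the same type and the same value of $r_u$. For a set $H$ of entries, let

$$\chi(H)=\sqrt{2\ln\max(|H|,1)}+\tau\sqrt L .$$

**TACS algorithm**

*Stage I.*

- (Ia) Split the sample and run the pilot step.
- (Ib) Compute the $\hat g_j$, the matrix $\hat V$, the windows and the classes.

*Stage II.*

- (IIa) Compute $W$ from (5).
- (IIb) Keep $u$ if $\sqrt{n_2}\,\|W\|_u>\chi(\mathcal C(u))$. Let $\hat{\mathcal N}$ be the union of the windows of the kept entries.
- (IIc) Output the set $\hat{\mathcal S}^{\rm C}$ of kept entries with $\sqrt{n_2/\hat\gamma_u}\,|W_u|>\chi(\mathcal C(u)\cap\hat{\mathcal N})$.

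The output is empty if (4) is infeasible, if some quantity above is undefined, or if some window has more than $L$ entries.

Three remarks conclude the section.

(i) A marginal version uses $\hat g_j(z)=(\tanh z_j-\mathbb P_1\tanh\hat e_j)/\mathbb P_1\tanh'\hat e_j$ in $\hat V$ and $W$. Its output is

$$\hat{\mathcal S}^{\rm M}=\{u:\sqrt{n_2}\,|W_u|>(2\hat V_{uu}^{1/2}+1)\sqrt L\}.$$

(ii) For fixed tuning constants, TACS solves polynomially many convex programs. The exponent grows with $D$, and we make no claim about practical speed.

(iii) Several ingredients are borrowed. Learning a score on a small subsample is due to Bickel (1982). Identity (2) is the basis of score matching (Hyvärinen 2005; Feng et al. 2024). The correction (5) follows the debiased Lasso (Zhang and Zhang 2014; Javanmard and Montanari 2014). Screening followed by cleaning is due to Wasserman and Roeder (2009), and screening by local quadratic forms along a graph is due to Jin et al. (2014).

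## 3 Theoretical properties of TACS

The design, the error distribution and the numbers $p,q,s$ may all depend on $n$, with $p\to\infty$ and $1\le s\le p$. Let $\mathbb B(s,b)$ be the set of matrices with at most $s$ nonzeros per column, each of absolute value at least $b$. In the following conditions, $A\ge1$ is a constant.

**A1** $K^2s^2\ln(pq)=o(n)$.

**A2** There is a positive definite $C$ with $|X^\top X/n-C|_\infty=o(1/s)$, and every column of $\Theta=C^{-1}$ has $\ell_1$ norm at most $A$.

**A3** $\sup_{n,j}P(|e_j|>t)\to0$ as $t\to\infty$.

**A4** The vector $\boldsymbol e$ has a weakly differentiable density with finite Fisher information. The matrices $C$, $J$ and $\mathrm{Cov}(\tanh e_1,\dots,\tanh e_q)$ have spectral norm at most $A$.

**A5** For every $\eta>0$ there is $d$ such that, for all $n$ and $j$, we have $\|\psi_j-g\|_2\le\eta$ for some function $g$ of at most $d$ coordinates that is bounded by $d$ and $d$-Lipschitz.

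**A6** The density is positive, and $\ell_h(z)=\ln\{f(z-h)/f(z)\}$ satisfies $\mathrm E\exp\{|\ell_h|/(A\|h\|_1)\}\le A$ for $0<\|h\|_1\le1/A$.

For bounded designs, A1 allows $\ln(pq)=o(n/s^2)$. For sub-Gaussian designs, where $K^2=O(\ln(np))$, it covers the whole range of $p,s,q$ in conditions A1 and B1 of Chen and Jiang (2020).

Under A1, condition A2 holds with probability tending to one for independent sub-Gaussian rows whose correlation matrix has an $\ell_1$-bounded inverse, for example $C_{kk'}=a^{|k-k'|}$ with $|a|<1$. It involves no irrepresentability. For instance, it admits two orthogonal relevant covariates with equal coefficients and an irrelevant one having correlation $0.6$ with each. This configuration violates condition A2 of Chen and Jiang. Their conditions in turn admit some designs that ours exclude.

Condition A3 replaces bounded variances, and the last bound in A4 is a moment-free substitute for a bound on the error covariance. Condition A5 says that each conditional score can be approximated from finitely many coordinates, whose identity is unknown. It does not require a sparse conditional independence graph. Condition A6 is needed only for the lower bound. It restricts likelihood ratios rather than the errors, and it holds for Cauchy errors.

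To define the threshold, let $Q_{(k,j),(k',j')}=C_{kk'}J_{jj'}$ and $V=Q^{-1}$. For $u=(k,j)$, put

$$\rho_u=\min_{v\in\mathcal A_u}v^\top Qv,\qquad \gamma_u=V_{uu}=\Theta_{kk}\Gamma_{jj}.$$

Call a nonempty set $U$ of entries *balanced* if, for some $m$ and $r$, it has exactly $r$ entries in each of $m$ columns and none elsewhere. For such a set write

$$t_0(U)=\sqrt{2\ln(mr)},\qquad t_1(U)=\sqrt{2\ln\{m\min(r,s)\}}.$$

The threshold is

$$b^*=\frac1{\sqrt n}\max_{U\text{ balanced}}\max\Big\{\{t_0(U)+t_1(U)\}\min_{u\in U}\rho_u^{-1/2},\ \ 2t_1(U)\min_{u\in U}\gamma_u^{1/2}\Big\}. \tag{6}$$

**Theorem 1**

(i) *Assume A1–A3. There is a constant $c_0$ such that, for $b\ge c_0\sqrt{\ln(pq)/n}$ and every sufficiently large fixed $D$,*

$$\inf_{\mathcal B\in\mathbb B(s,b)}P(\hat{\mathcal S}^{\rm M}=\mathcal S_0)\to1 .$$

(ii) *Assume A1–A5, and let $\epsilon>0$. There are $\tau,R,D$, depending only on $\epsilon$, $A$ and the bounds in A3 and A5, such that, for $b\ge(1+\epsilon)b^*$,*

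$$\inf_{\mathcal B\in\mathbb B(s,b)}P(\hat{\mathcal S}^{\rm C}=\mathcal S_0)\to1 .$$

*In both parts, the event may also include that $W$ and $\mathcal B$ have the same signs on $\mathcal S_0$.*

**Theorem 2** *Assume A1–A6 and $s\to\infty$. If $b\le(1-\epsilon)b^*$ for some fixed $\epsilon\in(0,1)$, then*

$$\sup_{\hat{\mathcal S}}\ \inf_{\mathcal B\in\mathbb B(s,b)}P(\hat{\mathcal S}=\mathcal S_0)\to0 .$$

*The supremum is over all selectors, including those that know $f$, $C$, $s$ and $b$.*

Part (i) of Theorem 1 follows by familiar robust regression arguments. We include it because it allows arbitrary dependence among the responses. The main result is part (ii) together with Theorem 2. The threshold is of order $\sqrt{\ln(pq)/n}$, which is $o(n^{-1/3})$ in the range of Chen and Jiang, and attaining it does not require recovery of the error graph.

When $\rho_u\equiv\rho$ and $\gamma_u\equiv\gamma$, formula (6) becomes

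$$\sqrt n\,b^*=\max\left\{\frac{\sqrt{2\ln(pq)}+\sqrt{2\ln(sq)}}{\sqrt\rho},\ \sqrt{8\gamma\ln(sq)}\right\}.$$

The first term is the cost of locating a cluster of signals that partly cancel one another. Constrained quadratic minima like $\rho_u$ also appear in Jin et al. (2014). The second term is the cost of deciding on an entry whose neighbours are nonzero and of unknown size. For $q=1$, $C=I$ and $N(0,\sigma^2)$ errors, the right side reduces to the known boundary $\sigma(\sqrt{2\ln p}+\sqrt{2\ln s})$.

In outline, the proofs run as follows. We first show that $W-\mathcal B$ is an average of independent terms with covariance close to $V/n_2$, up to an error $o(\lambda)$. We then show that windows of bounded size carry almost all the relevant information. For the lower bound, we build a family of coefficient matrices in which exchanging one cluster for another increases the likelihood with probability tending to one.

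The same first stage also identifies the error graph. For $l\ne j$, let

$$\kappa_{jl}=\mathrm E\,\mathrm{Var}(\psi_j\mid e_{l'},\,l'\ne l),\qquad \mathcal T_0=\{(j,l):\kappa_{jl}>0\}.$$

For a positive smooth density, $\kappa_{jl}=0$ exactly when $\partial_j\partial_l\ln f\equiv0$, so $\mathcal T_0$ is the conditional independence graph (cf. Morrison et al. 2017). Under normality it is the off-diagonal support of the precision matrix.

Let $\hat I_j$ be the maximum of the score matching criterion $\mathbb P_1\{2\partial_jg(\hat{\boldsymbol e})-g(\hat{\boldsymbol e})^2\}$ over $\mathcal G_D$. Let $\hat I_{jl}$ be its maximum over the classes $\mathcal G_D(T)$ with $l\notin T$. Put $\hat{\mathcal T}_0=\{(j,l):j\neq l,\ \hat I_j-\hat I_{jl}>\tau\}$.

**B1** $\kappa_{jl}\ge2\tau$ on $\mathcal T_0$, and the function $g$ in A5 can be taken to involve only coordinate $j$ and its neighbours in $\mathcal T_0$.

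**Theorem 3** *Under A1–A5 and B1, $P(\hat{\mathcal T}_0=\mathcal T_0)\to1$ for every sufficiently large fixed $D$, uniformly over $\mathcal B\in\mathbb B(s,0)$.*

Theorem 3 needs no signal condition on $\mathcal B$. It does require edges of fixed strength, so it complements the graph theorem of Chen and Jiang without containing it.

Finally we compare conditional and marginal selection. A selector is *marginal* if its decision on column $j$ uses only $X$ and the $j$th response. Let $\rho(J)$ be the minimum of $v^\top Jv$ over nonzero $v\in\mathbb R^q$ with no entry of absolute value in $(0,1)$.

**Proposition 1** *Assume A1–A6 with $C=I$, $s\to\infty$ and $\ln(sq)=o(\ln p)$. Suppose that the distributions of the individual $e_j$ also satisfy A4–A6, with Fisher informations $I_j$. Then:*

(i) *$nb^{*2}\sim2\ln p/\rho(J)$, and $\rho(J)\ge\min_jI_j$.*

(ii) *If $nb^2\le(2-\epsilon)\ln p/\min_jI_j$ for some fixed $\epsilon>0$, the worst-case success probability over $\mathbb B(s,b)$ of every marginal selector tends to zero.*

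Thus TACS lowers the required squared signal by a factor of at least $\rho(J)/\min_jI_j$, up to an arbitrarily small loss, relative to every marginal selector.

## 4 Examples

The gains below refer to the setting of Proposition 1.

*Normal errors.* Let $\boldsymbol e\sim N(0,\Sigma)$, where $\|\Sigma\|$ and the $\ell_1$ norms of the columns of $\Omega=\Sigma^{-1}$ are bounded. Then $\psi=\Omega\boldsymbol e$ and $J=\Omega$. The covariance bound in A4 follows from the Gaussian Poincaré inequality, A5 from truncation, and A6 from $\ell_h=h^\top\Omega\boldsymbol e-h^\top\Omega h/2$.

For independent pairs with unit variances and correlation $a$,

$$\rho(J)=\min\{1/(1-a^2),\ 2/(1+|a|)\}.$$

This exceeds $I_j=1$ whenever $a\ne0$, so conditioning is strictly more efficient.

*Independent blocks.* Suppose that $\boldsymbol e$ consists of independent copies of any fixed multivariate distribution with finite Fisher information. The requirements on the errors in A3–A5 then hold, because bounded Lipschitz functions are dense in $L^2$. Condition A6 holds if the log density of a block is Lipschitz, as for Laplace and Cauchy errors. It also holds for finite normal mixtures, where $|\ell_h(z)|\le c\|h\|(1+\|z\|)$ within a block for $\|h\|\le1$.

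*Uncorrelated errors with normal margins.* Let each block be the equal mixture of the standard bivariate normal distributions with correlations $a$ and $-a$, where $0<a<1$. Then $\Sigma=I$ and $I_j=1$, so the linear conditional models of TSCS coincide with the marginal models. By symmetry, $J=J_{11}I$.

Apply (2) to

$$g(z)=(z_1-z_2)\exp\{-(z_1-z_2)^2/(4-4a)\}.$$

This function satisfies $g^2\le1-a$ and $\mathrm E\partial_1g\ge2^{-5/2}$. By Cauchy–Schwarz, the gain is $J_{11}\ge1/\{32(1-a)\}$, which is arbitrarily large for $a$ near one.

*Multivariate $t$ errors.* Let $\boldsymbol e=Z/\sqrt w$, where $Z\sim N(0,I_q)$ and $w\sim\chi^2_\nu/\nu$ are independent and $q\to\infty$. The conditional independence graph is complete. The matrix $\mathrm{Cov}(\tanh e_1,\dots,\tanh e_q)$ is diagonal, and

$$\psi_j=\mathrm E(we_j\mid\boldsymbol e),\qquad J=\frac{\nu+q}{\nu+q+2}\,I,\qquad I_j=\frac{\nu+1}{\nu+3}.$$

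An infinite sequence of such errors determines $w$. Hence $we_j$ is an $L^2$ limit of bounded Lipschitz functions of finitely many errors, and A5 follows from Jensen's inequality. The same inequality gives $\mathrm E\exp(t\ell_h)\le\mathrm E\exp(t^2w\|h\|^2)$ for $|t|\ge1$, which yields A6. The gain tends to $(\nu+3)/(\nu+1)$, which equals two for Cauchy errors.

## Appendix: Technical details

We write "whp" for "with probability tending to one, uniformly in $\mathcal B$". The bounds $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in all indices, but may depend on $\tau,R,D$. Condition A1 says that $Ks\lambda\to0$, and $K\ge1$. By A3, $\mathrm E\tanh'e_j\ge a_0$ for some constant $a_0>0$. By A2, $\lambda_{\min}(C)\ge1/A$.

### A.1 The linear expansion

Let $\Delta=\mathcal B-\hat{\mathcal B}$, with columns $\Delta_j$, so that $\hat{\boldsymbol e}_i=\boldsymbol e_i+\Delta^\top\boldsymbol x_i$.

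**Lemma 1** *Assume A1–A3 and $D\ge A$. Whp, for $a=1,2$,*

$$n_1/n=\tau+O(\lambda),\qquad |\mathbb P_a\boldsymbol x|_\infty=O(\lambda),\qquad |\mathbb P_a\boldsymbol x\boldsymbol x^\top-C|_\infty=o(1/s), \tag{7}$$

$$|\tilde x_{ik}|\le DK,\quad \mathbb P_2\tilde x_k=O(\lambda),\quad |\mathbb P_2\tilde x_k\boldsymbol x-\iota_k|_\infty=o(1/s),\quad |\hat\Theta-\Theta|_\infty=o(1), \tag{8}$$

$$\|\Delta_j\|_1=O(s\lambda),\qquad \|\Delta_j\|^2+\mathbb P_a(\boldsymbol x^\top\Delta_j)^2=O(s\lambda^2). \tag{9}$$

*Moreover, for all $h$ of the form $g$, $\partial_lg$ or $g\tilde g$ with $g,\tilde g\in\mathcal G_D$,*

$$\mathbb P_1h(\hat{\boldsymbol e})=\mathrm Eh+O(\sqrt s\,\lambda). \tag{10}$$

*Proof.* Apply Hoeffding's inequality to the splitting indicators with weights $1$, $x_{ik}$ and $x_{ik}x_{ik'}$. These have mean squares at most $1$, $1$ and $K^2$. Since $K\lambda=o(1/s)$, a union bound gives (7).

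The vector $\Theta\iota_k$ is feasible in the definition of $\hat\theta_k$, so $|C\hat\theta_k-\iota_k|_\infty=o(1/s)$. Multiplying by $\Theta$ gives $|\hat\theta_k-\Theta\iota_k|_\infty=o(1)$. These bounds, (7) and $\|\hat\theta_k\|_1\le D$ imply (8).

Now condition on the split. For weights $w_i$ and a function $h$ bounded by a constant, Hoeffding's inequality gives

$$\mathbb P_a[w\{h(\boldsymbol e)-\mathrm Eh\}]=O\big(\lambda\sqrt{\mathbb P_aw^2}\big). \tag{11}$$

This holds whp simultaneously for $(pq)^{O(1)}$ prescribed pairs $(w,h)$. There are $O(q^D)$ atoms, so by linearity (11) extends to all $h$ listed in the lemma.

For (9), choose a constant $M$ with $P(|e_j|\le M)\ge3/4$ for all $n$ and $j$. The solution $\alpha_j$ of $\mathrm E\tanh(e_j-\alpha_j)=0$ satisfies $|\alpha_j|\le M+1$. Put $\bar{\boldsymbol x}=(1,\boldsymbol x^\top)^\top$, $\bar C=\mathrm{diag}(1,C)$ and $\lambda_1=8\sqrt{L/n_1}$. Let $\boldsymbol\beta_j$ be column $j$ of $\mathcal B$.

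Since $\mathbb P_1\bar x_k^2\le2$, each coordinate of the gradient of the loss in (3) at $(\alpha_j,\boldsymbol\beta_j)$ exceeds $\lambda_1/2$ in absolute value with probability at most $2\exp(-4L)$. Whp none does.

Let $\delta$ be the estimation error in (3), scaled down to $\ell_1$ norm $1/K$ if its norm is larger. By convexity, moving from $(\alpha_j,\boldsymbol\beta_j)$ by $\delta$ does not increase (3). Let $T$ contain the intercept and the support of $\boldsymbol\beta_j$. The first-order Taylor remainder $\mathcal R$ of the loss then satisfies

$$0\le\mathcal R\le\tfrac32\lambda_1\|\delta_T\|_1-\tfrac12\lambda_1\|\delta_{T^c}\|_1 .$$

Hence $\|\delta\|_1\le4\|\delta_T\|_1\le4\{A(s+1)\delta^\top\bar C\delta\}^{1/2}$.

Since $|\bar{\boldsymbol x}_i^\top\delta|\le1$, the local strong convexity of $\ln\cosh$, together with (7) and (11), gives a constant $c>0$ with

$$\mathcal R\ge c\,\mathbb P_1[1\{|e_j|\le M\}(\bar{\boldsymbol x}^\top\delta)^2]\ge\tfrac c2\,\delta^\top\bar C\delta-o(1/s)\|\delta\|_1^2 .$$

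It follows that $\delta^\top\bar C\delta=O(s\lambda^2)$ and $\|\delta\|_1=O(s\lambda)=o(1/K)$. No scaling therefore took place, and (9) follows with the help of (7).

Each $h$ in (10) has a bounded Lipschitz constant and involves at most $2D$ coordinates. So (10) follows from (9) and (11). ∎

**Lemma 2** *Under the conditions of Lemma 1, let $\hat g_j\in\mathcal G_D$ be determined by Stage I and satisfy (4). Put*

$$\Xi_{kj}=\mathbb P_2[\tilde x_k\{\hat g_j(\boldsymbol e)-\mathrm E\hat g_j\}].$$

*Whp, $|W-\mathcal B-\Xi|_\infty=o(\lambda)$. Given a Stage I outcome satisfying (7)–(10), $\sqrt{n_2}\,\Xi$ is a sum of independent centred matrices with entries $O(K/\sqrt n)$, and its covariance is $\hat V+o(1)$ entrywise.*

*Proof.* By (4) and (10), $\mathrm E\hat g_j$ and $\|\mathrm E\nabla\hat g_j-\iota_j\|_1$ are $O(\sqrt s\lambda)$. With (8) and (10), this proves the second assertion.

Let $\hat g_j\in\mathcal G_D(T)$. Taylor's formula gives

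$$\hat g_j(\hat{\boldsymbol e}_i)=\hat g_j(\boldsymbol e_i)+\sum_{l\in T}\partial_l\hat g_j(\boldsymbol e_i)\,\boldsymbol x_i^\top\Delta_l+O\Big(\sum_{l\in T}(\boldsymbol x_i^\top\Delta_l)^2\Big).$$

Multiply by $\tilde x_{ik}$ and average over the second subsample. The first term gives $\Xi_{kj}+O(\sqrt s\lambda^2)$, and the third gives $O(Ks\lambda^2)=o(\lambda)$.

By (8) and (11),

$$\mathbb P_2[\tilde x_kx_{k'}\partial_l\hat g_j(\boldsymbol e)]=1\{k=k'\}\,\mathrm E\partial_l\hat g_j+o(1/s).$$

By (9), the second term therefore gives

$$\sum_{l\in T}\Delta_{kl}\,\mathrm E\partial_l\hat g_j+o(\lambda)=\Delta_{kj}+O(s\lambda^2)+o(\lambda)=\Delta_{kj}+o(\lambda).\qquad∎$$

*Proof of Theorem 1(i).* By (10), $\mathbb P_1\tanh'\hat e_j\ge a_0/2$ whp. For $D\ge\max(A,4/a_0)$, the marginal functions then lie in $\mathcal G_D$ and satisfy (4). Also $\hat V_{uu}\le4(A+1)/a_0^2$.

By Lemma 2, Bernstein's inequality at level $2\exp(-2L)$ and $K\lambda\to0$, whp

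$$\sqrt{n_2}\,|W_u-\mathcal B_u|\le(2\hat V_{uu}^{1/2}+1)\sqrt L\quad\text{for all }u.$$

Since $n_2\ge n/3$ whp, we can choose $c_0$ so that $\sqrt{n_2}\,b$ exceeds twice the right side. ∎

### A.2 Localization and the influence function

Assume A1–A5 from now on. For a unit vector $v$, apply (2) to $g=\sum_jv_j\tanh z_j$. Since $\mathrm E\psi=0$, this gives

$$a_0\le\mathrm{Cov}(g,v^\top\psi)\le(A\,v^\top Jv)^{1/2}.$$

After enlarging $A$, we may assume that the spectra of $C$ and $J$ lie in $[1/A,A]$. The spectra of $Q$ and $V$, and all $\rho_u$ and $\gamma_u$, then lie in $[A^{-2},A^2]$. In particular,

$$\sqrt{2L}/A\le\sqrt n\,b^*\le A\sqrt{8L}. \tag{12}$$

Call a sequence of symmetric matrices $M$ *local* if, for every $\eta>0$, there is $d$ such that every column is within Euclidean distance $\eta$ of a $d$-sparse vector. Let $G_R(M)$ be the graph joining $j$ and $l$ when $|M_{jl}|>2/R$.

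**Lemma 3** *Let $M$ be local with spectrum in $[1/A,A]$. As $R\to\infty$, the norms of $M\iota_j$ and $M^{-1}\iota_j$ outside the ball of radius $R$ around $j$ in $G_R(M)$ tend to zero, uniformly in $n$ and $j$. In particular, $M^{-1}$ is local. The matrices $\Theta$, $J$ and $\Gamma$ are local.*

*Proof.* The degrees of $G_R(M)$ are at most $A^2R^2$. Outside the ball of radius one, a column has norm at most $\eta+2\sqrt d/R$. This norm therefore tends to zero uniformly.

We show by induction that, for each fixed $t$, the norm of $M^t\iota_j$ outside the ball of radius $t$ also tends to zero uniformly. Choose $R$ so that this norm is at most $\eta$, and let $w$ be the restriction of $M^t\iota_j$ to the ball. Then $\|w\|_1$ is bounded in terms of $A,R,t$. For all large $R'$, the vector $Mw$ thus has norm at most $\eta$ outside the ball of radius $t+1$ in $G_{R'}(M)$. There $M^{t+1}\iota_j$ has norm at most $(A+1)\eta$, which completes the induction.

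The uniformly convergent series $M^{-1}=A^{-1}\sum_{t\ge0}(I-M/A)^t$ proves the claim for $M^{-1}$.

The matrix $\Theta$ is local because its columns are bounded in $\ell_1$. With $g$ as in A5, identity (2) gives $J\iota_j=\mathrm E\nabla g+\mathrm E\{(\psi_j-g)\psi\}$. The first vector is $d$-sparse, and the second has norm at most $\sqrt A\,\eta$. So $J$ is local, and hence so is $\Gamma$. ∎

Call two entries *close* if their rows are within distance $R$ in $G_R(\Theta)$ and their columns are within distance $R$ in $G_R(\Gamma)$. By Lemma 3, there are constants $\eta_R\to0$ such that column $u$ of $Q$, and column $u$ of $V$, have norm at most $\eta_R$ outside the entries close to $u$. Let $N_u^\circ$ be the product of the balls of radius $R^2$ in these two graphs.

**Lemma 4** *Let $R\ge A^4$. Suppose that $v_u\ne0$, that no entry of $v$ in $N_u^\circ$ has absolute value in $(0,1)$, and that $v^\top Qv\le A^2$. Then some $\bar v\in\mathcal A_u$ supported in $N_u^\circ$ satisfies*

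$$\bar v^\top Q\bar v\le v^\top Qv+2A^6\eta_R.$$

*Proof.* Since $\|v\|^2\le A^4$, at most $A^4$ entries have absolute value at least one. Among these, let $T$ be the connected component of $u$ under closeness, and let $\bar v$ be the restriction of $v$ to $T$.

Every entry close to a member of $T$ lies in $N_u^\circ$. Such an entry therefore either belongs to $T$ or is zero in $v$. Hence

$$|\bar v^\top Q(v-\bar v)|\le\|\bar v\|_1\,\eta_R\|v\|\le A^6\eta_R.$$

Expand $v^\top Qv$ and discard the nonnegative term $(v-\bar v)^\top Q(v-\bar v)$. ∎

**Lemma 5** *For every $\eta>0$ and every sufficiently large fixed $D$, whp (4) is feasible for all $j$ and $|\hat\Gamma-\Gamma|_\infty\le\eta$.*

*Proof.* We first approximate a function $g$ as in A5 by atoms on the same coordinates, say $d$ of them. By A3, a cutoff followed by mollification changes $g$ by at most $\eta$ in $\|\cdot\|_2$. It produces a smooth function whose support and derivatives are bounded in terms of $d$ and $\eta$.

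For large $D$, the $2\pi D$-periodic extension of this function is again within $\eta$ of it, by A3. The Fourier coefficients of the extension are at most

$$c\,D^{-d}(1+\|\omega\|)^{-d-1},\qquad \omega\in D^{-1}\mathbb Z^d,$$

with $c$ independent of $D$. Their sum is bounded independently of $D$, and their sum outside $[-D,D]^d$ tends to zero as $D\to\infty$. Truncating the series gives the approximation.

Since $\Gamma$ is local and $\|J\|\le A$, the functions $\phi_j$ inherit property A5 from the $\psi_l$. Fix $\eta\le1$. For all large $D$ there is thus a combination $g^0$ of atoms on a set $T\ni j$ with $\|g^0-\phi_j\|_2\le\eta$. Both $|T|$ and the $\ell_1$ norm of the coefficients are bounded independently of $D,n,j$.

Put $\xi=\mathbb P_1\nabla g^0(\hat{\boldsymbol e})-\iota_j$, which is supported on $T$. By (2), (10) and $\mathrm E(\phi_j\psi)=\iota_j$, we have $\|\xi\|\le\sqrt A\,\eta+o(1)$. Define

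$$g^1=g^0-\sum_{l\in T}\frac{\xi_l\tanh z_l}{\mathbb P_1\tanh'\hat e_l}.$$

For large $D$, the function $g^1-\mathbb P_1g^1(\hat{\boldsymbol e})$ belongs to $\mathcal G_D$ and satisfies (4). By A4, the subtracted sum has standard deviation at most $2\sqrt A\|\xi\|/a_0$, whatever the size of $T$.

The minimality of $\hat g_j$ and (10) now give $\mathrm E\hat g_j^2\le\Gamma_{jj}+c_1\eta+o(1)$, where $c_1$ depends only on $A$ and $a_0$. Also

$$\mathrm E(\hat g_j\phi_j)=(\Gamma\,\mathrm E\nabla\hat g_j)_j=\Gamma_{jj}+o(1).$$

Consequently $\|\hat g_j-\phi_j\|_2^2\le c_1\eta+o(1)$. Since $\mathrm E\phi\phi^\top=\Gamma$ and $\eta$ is arbitrary, (10) completes the proof. ∎

### A.3 Proof of Theorem 1(ii)

*Choice of constants.* Choose $\tau$ so small that

$$(1+\epsilon)\sqrt{1-\tau}>\exp(2\tau)+4A^2\tau. \tag{13}$$

Next choose $R\ge A^4$ with $2A^6\eta_R\le\tau A^{-2}$.

For large $D$, by (8) and Lemma 5, whp each estimated graph contains the corresponding $G_R$ and is contained in $G_{4R}$. Thus $N_u\supset N_u^\circ$, and $|N_u|$ is bounded in terms of $A$ and $R$. Increasing $D$ if necessary, we have whp, for every window $N$,

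$$(1-\tau)V_{NN}\preceq\hat V_{NN}\preceq(1+\tau)V_{NN}.$$

Condition on a Stage I outcome with these properties and (7)–(10).

The quantity $v_N^\top(V_{NN})^{-1}v_N$ is the minimum of $w^\top Qw$ over $w$ with $w_N=v_N$. For $v\in\mathcal A_u$ and $N=N_u$, this minimum either exceeds $A^2\ge\rho_u$ or, by Lemma 4, is at least $(1-\tau)\rho_u$. Hence

$$\hat\rho_u\ge\frac{1-\tau}{1+\tau}\rho_u,\qquad \hat\gamma_u\le(1+\tau)\gamma_u. \tag{14}$$

Cauchy–Schwarz gives $|v_u|\le\hat\gamma_u^{1/2}\|v\|_u$. Together with the bounds on $\hat V_{NN}$, this shows that $(2A^2)^{-1}\le1/\hat\gamma_u\le\hat\rho_u\le2A^2$. There are therefore $O(1)$ types and $O(L)$ classes.

*Size of the signals.* Let $\mathcal S_1$ be the union of the windows of the entries of $\mathcal S_0$, and $\mathcal S_2$ the union of the windows of the entries of $\mathcal S_1$. Since the balls have bounded size, $\mathcal S_2$ has $O(s)$ entries in each column.

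Consider a class $\mathcal C$ that meets $m$ columns and has $r_u=r$. It contains a balanced set $U$ with these parameters. Moreover, $|\mathcal C|\le2mr$ and $|\mathcal C\cap\mathcal S_2|=O(m\min(r,s))$. For large $n$, therefore,

$$\chi(\mathcal C)\le t_0(U)+2\tau\sqrt L,\qquad \chi(\mathcal C\cap\mathcal S_2)\le t_1(U)+2\tau\sqrt L.$$

Within $\mathcal C$, the values of $\hat\rho_u$, and those of $\hat\gamma_u$, differ by a factor of at most $\exp\tau$. By (6) and (14), every $u\in\mathcal C$ satisfies

$$t_0(U)+t_1(U)\le\exp(2\tau)\,b^*\sqrt{n\hat\rho_u},\qquad 2t_1(U)\le\exp(2\tau)\,b^*\sqrt{n/\hat\gamma_u}.$$

By (12), both $b^*\sqrt{n\hat\rho_u}$ and $b^*\sqrt{n/\hat\gamma_u}$ are at least $\sqrt L/A^2$. Hence (13) gives

$$b\sqrt{n_2\hat\rho_u}>\chi(\mathcal C)+\chi(\mathcal C\cap\mathcal S_2),\qquad b\sqrt{n_2/\hat\gamma_u}>2\chi(\mathcal C\cap\mathcal S_2). \tag{15}$$

*Size of the noise.* Apply Bernstein's inequality to $\sqrt{n_2}\,w^\top(\hat V_{N_uN_u})^{-1/2}\Xi_{N_u}$, with $w$ in a $(1/L)$-net of the unit sphere. The net has $L^{O(1)}$ points. By Lemma 2, the variance is $1+o(1)$ and the summands are $o(L^{-1/2})$. Thus

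$$P(\sqrt{n_2}\,\|\Xi\|_u>t)\le\exp\{-t^2/2+o(L)\},\qquad 0\le t\le2\sqrt L.$$

Let $H$ range over the $O(L)$ sets $\mathcal C$ and $\mathcal C\cap\mathcal S_1$, which are fixed given Stage I. Take $t=\chi(H)-\tau\sqrt L/2$. A union bound over $u\in H$ costs at most $\exp\{-\tau^2L/8+o(L)\}$. With Lemma 2 we obtain, whp for all these $H$,

$$\sqrt{n_2}\,\|W-\mathcal B\|_u\le\chi(H)\quad\text{for all }u\in H. \tag{16}$$

*Screening.* The relation $u'\in N_u$ is symmetric. If $u\notin\mathcal S_1$, then $\mathcal B$ vanishes on $N_u$, and (16) shows that $u$ is not kept. If $u\in\mathcal S_0$, then $\|\mathcal B\|_u\ge b\hat\rho_u^{1/2}$, and (15) and (16) show that $u$ is kept. It follows that $\mathcal S_1\subset\hat{\mathcal N}\subset\mathcal S_2$.

*Cleaning.* A kept entry $u$ in class $\mathcal C$ lies in $\mathcal S_1$, so

$$\sqrt{n_2/\hat\gamma_u}\,|W_u-\mathcal B_u|\le\chi(\mathcal C\cap\mathcal S_1)\le\chi(\mathcal C\cap\hat{\mathcal N})\le\chi(\mathcal C\cap\mathcal S_2).$$

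Step (IIc) therefore removes every kept zero. By (15), it retains every nonzero entry with the correct sign. ∎

### A.4 Proof of Theorem 2

Call a family of $p\times q$ matrices *bounded* if the number and the size of the nonzero entries of its members are bounded by a constant. Put

$$Z(v)=n^{-1/2}\sum_i\boldsymbol x_i^\top v\,\psi(\boldsymbol e_i).$$

**Lemma 6** *Assume A1–A6 and fix $\eta>0$. The following statements hold uniformly over bounded families with a given bound.*

(a) *If $b=O(\lambda)$ and the family has at most $(pq)^2$ members, then whp under $P_{\mathcal B}$ every member satisfies*

$$\ln\frac{dP_{\mathcal B+bv}}{dP_{\mathcal B}}\ge\sqrt n\,bZ(v)-\tfrac12nb^2v^\top Qv-\eta L .$$

(b) *Suppose that the family has $N$ members, $1\le N\le pq$, with $v^\top Qv=1$ and $v^\top Qv'=o(1)$ for $v\ne v'$. Then whp $\max_vZ(v)\ge\sqrt{2\ln N}-\eta\sqrt L$.*

*Proof.* (a) The function $\sqrt f$ has weak gradient $-\psi\sqrt f/2$. Translation by $h$ therefore changes it by at most $\sqrt A\|h\|/2$ in $L^2(dz)$. Using A5 with accuracy $\eta'$, the same translation changes $\psi_j\sqrt f$ by at most $2\eta'+d(1+\sqrt A)\|h\|$.

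Integrating the gradient along a segment now gives, uniformly in $n$ as $\|h\|_1\to0$,

$$\|\exp(\ell_h/2)-1-h^\top\psi/2\|_2=o(\|h\|_1).$$

Thus $\zeta_h=h^\top\psi-\ell_h$ satisfies $\zeta_h/\|h\|_1\to0$ in probability, uniformly.

By A6 and Fatou's lemma, $\mathrm E\exp(|\psi_j|/A)\le A$. By convexity, $\mathrm E\exp\{|\zeta_h|/(2A\|h\|_1)\}\le A$. Uniform integrability then gives $\mathrm E\{\zeta_h^2\exp(t|\zeta_h|)\}=o(\|h\|_1^2)$ for each fixed $t>0$.

Since $\mathrm E\exp\ell_h=1$,

$$\mathrm E\zeta_h=-\mathrm E\ell_h=\tfrac12\mathrm E\ell_h^2+O(\|h\|_1^3)=\tfrac12h^\top Jh+o(\|h\|_1^2).$$

It follows that $\ln\mathrm E\exp(t\zeta_h)\le\frac t2h^\top Jh+o(\|h\|_1^2)$.

The log likelihood ratio is $\sum_i\ell_{h_i}(\boldsymbol e_i)$ with $h_i=bv^\top\boldsymbol x_i$. Here

$$\max_i\|h_i\|_1=O(K\lambda),\qquad \sum_i\|h_i\|_1^2=O(L),\qquad \sum_ih_i^\top Jh_i=nb^2v^\top Qv+o(L).$$

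Markov's inequality with $t=3/\eta$ bounds the failure probability for one $v$ by $\exp\{-3L+o(L)\}$. A union bound proves (a).

(b) For small $\|h\|_1$, we have $\ln\mathrm E\exp(h^\top\psi)=\frac12h^\top Jh+O(\|h\|_1^3)$. Therefore, for $t,t'=O(\sqrt L)$ and $v\ne v'$,

$$\ln\mathrm E\exp\{tZ(v)+t'Z(v')\}=(t^2+t'^2)/2+o(L),$$

and the case $t'=0$ holds for each single $v$.

Put $y=\sqrt{2\ln N}$. Chernoff's bound gives $P\{Z(v)>y\}\le N^{-1}\exp o(L)$ and $P\{Z(v)>y,Z(v')>y\}\le N^{-2}\exp o(L)$.

For a lower bound we use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6). If $L^{-1}\ln\mathrm E\exp(Lt\xi_n)\to t^2/2$ for all real $t$, then $\liminf L^{-1}\ln P(\xi_n>x)\ge-x^2/2$ for all $x\ge0$. Apply it to $Z(v)/\sqrt L$ along subsequences on which $y/\sqrt L$ converges. This yields $P\{Z(v)>y\}\ge N^{-1}\exp\{-o(L)\}$, uniformly in $v$.

The second moment inequality for the number of exceedances now gives

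$$P\{\max_vZ(v)>y\}\ge\exp\{-o(L)\}. \tag{17}$$

We raise this probability to $1-o(1)$ by concentration. Define $Z^M$ as $Z$, with each $\psi_j$ clipped at $\pm M$ and then centred. The removed parts have a uniformly bounded exponential moment, and their variances tend to zero uniformly as $M\to\infty$. For a large fixed $M$, Chernoff's bound with $t=4\sqrt L/\eta$ thus gives, for large $n$,

$$P\{\max_v|Z(v)-Z^M(v)|>\eta\sqrt L\}\le\exp(-L). \tag{18}$$

Let $F=\max_vZ^M(v)$, and let $F_i$ be its infimum over the value of $\boldsymbol e_i$. Evaluating at a maximizing $v$ shows that

$$\sum_i(F-F_i)^2\le\frac{4M^2}{n}\max_v\sum_i\|v^\top\boldsymbol x_i\|_1^2\le\sigma^2$$

for a constant $\sigma$. For a function of independent variables, this bound implies $\mathrm{Var}\,F\le\sigma^2$ and $P(F>\mathrm EF+t)\le\exp\{-t^2/(2\sigma^2)\}$ for $t>0$ (Boucheron et al. 2013, Theorems 3.1 and 6.7).

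By (17) and (18), the tail bound forces $\mathrm EF\ge y-\eta\sqrt L-o(\sqrt L)$. Chebyshev's inequality and (18) then give $\max_vZ(v)\ge y-3\eta\sqrt L$ whp. Since $\eta$ is arbitrary, (b) follows. ∎

We now prove the theorem. The class $\mathbb B(s,b)$ grows as $b$ decreases, so we may take $b=(1-\epsilon)b^*$. Fix a small $\eta>0$, and then a large $R$. Let $U$, with parameters $m$ and $r$, attain the maximum in (6).

*Perturbations.* There are two cases.

- *Case 1: the first term attains the maximum.* Put $\bar\rho=\max_U\rho_u$. For each $u\in U$, Lemma 4 applied to a minimizer for $\rho_u$ supplies $v^u\in\mathcal A_u$, supported in $N_u^\circ$, with $(v^u)^\top Qv^u\le(1+\eta)\bar\rho$.
- *Case 2: the second term attains the maximum.* Put $\bar\rho=\max_U1/\gamma_u$. Then retain only $\min(r,s)$ entries in each column of $U$, so that $r\le s$ and $t_0=t_1$. Let $v^u$ be the restriction of $V\iota_u/\gamma_u$ to $N_u^\circ$. Then $v^u_u=1$ and $(v^u)^\top Qv^u\le(\gamma_u^{-1/2}+A^3\eta_R)^2\le(1+\eta)\bar\rho$.

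In both cases, writing $t_0,t_1$ for $t_0(U),t_1(U)$ and using (12),

$$\sqrt{n\bar\rho}\;b^*=t_0+t_1\in[\sqrt{2L}/A^2,\sqrt{8L}]. \tag{19}$$

Multiply each $v^u$ by a factor of at least one so that $(v^u)^\top Qv^u=\varrho:=(1+\eta)\bar\rho$. The resulting family is bounded.

*Separation.* Let $d_0$ bound the sizes of the balls that form the $N_u^\circ$. Say that two rows *conflict* if their balls intersect, or contain indices $k$ and $k'$, respectively, with $|C_{kk'}|>1/L$. Define conflicts between columns in the same way, using $J$. The columns of $C$ and $J$ have bounded Euclidean norm, so each index has $O(L^2)$ conflicts.

By greedy selection, $U$ contains a set $U'$ with $m'\ge cm/L^2$ mutually nonconflicting columns and $r'\ge cr/L^2$ mutually nonconflicting rows in each. Here $c>0$ is a constant. The sets $N_u^\circ$, $u\in U'$, are disjoint, and $(v^u)^\top Qv^{u'}=O(1/L)$ for distinct $u,u'\in U'$.

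Put $s'=\min(r',\lfloor s/d_0\rfloor)$. In Case 2, discard further entries so that $r'=s'$. Then

$$\sqrt{2\ln(m'r')}=t_0-o(\sqrt L),\qquad \sqrt{2\ln(m's')}=t_1-o(\sqrt L). \tag{20}$$

Since $t_0\ge t_1$, (19) and (20) give $m'r'\to\infty$. Since $s\to\infty$, also $m's'\to\infty$.

*The family of models.* Let $\mathcal W$ consist of the subsets $\omega\subset U'$ with $\lfloor m's'/2\rfloor$ elements and at most $s'$ in each column. Put

$$\mathcal B_\omega=\mathcal B_0+b\sum_{u\in\omega}v^u.$$

In Case 1, $\mathcal B_0=0$. In Case 2, $\mathcal B_0$ equals $b(1+\max_u|v^u|_\infty)$ on $\bigcup_{u\in U'}(N_u^\circ\setminus\{u\})$ and is zero elsewhere.

The balls around the chosen columns are disjoint, so each column of $\mathcal B_\omega$ has at most $s'd_0\le s$ nonzeros. Each nonzero has absolute value at least $b$. Hence $\mathcal B_\omega\in\mathbb B(s,b)$. Its support meets $U'$ exactly in $\omega$, so recovering the support recovers $\omega$.

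*An improving exchange.* Fix $\omega\in\mathcal W$. Call an entry of $U'\setminus\omega$ *available* if its column contains fewer than $s'$ elements of $\omega$. A column containing $i<s'$ such elements has $r'-i\ge(s'-i)r'/s'$ available entries. At least $m'r'/2$ entries are therefore available. Exchanging any $u\in\omega$ for any available $u'$ gives another member of $\mathcal W$.

Apply Lemma 6(b) to the matrices $v^{u'}/\sqrt\varrho$ with $u'$ available, and to the matrices $-v^u/\sqrt\varrho$ with $u\in\omega$. By (20), whp some pair satisfies

$$Z(v^{u'}-v^u)/\sqrt\varrho\ge t_0+t_1-3\eta\sqrt L .$$

Put $\mu=b\sqrt{n\varrho}=(1-\epsilon)\sqrt{1+\eta}\,(t_0+t_1)$. By Lemma 6(a), applied to all differences $v^{u'}-v^u$, whp this exchange raises the log likelihood by at least

$$\mu\,(t_0+t_1-3\eta\sqrt L-\mu)-2\eta L .$$

By (19), this is positive once $\eta$ is small enough in terms of $\epsilon$ and $A$.

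Thus the probability that the true $\omega$ maximizes the likelihood over $\mathcal W$ tends to zero, uniformly in $\omega$. Under the uniform prior on $\mathcal W$, maximum likelihood has the largest average success probability among all rules. Every selector therefore has average success probability tending to zero, and the theorem follows. ∎

### A.5 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* By (2) and (10), the score matching criterion equals $J_{jj}-\|g-\psi_j\|_2^2+o(1)$, uniformly over $\mathcal G_D$.

The approximation in the proof of Lemma 5 preserves the set of coordinates. By B1, for large $D$ some $g\in\mathcal G_D$ involving only $j$ and its neighbours has $\|g-\psi_j\|_2^2\le\tau/2$. For a non-edge, this gives $\hat I_j-\hat I_{jl}\le\tau/2+o(1)$.

For an edge, every $g$ that does not involve $z_l$ has $\|g-\psi_j\|_2^2\ge\kappa_{jl}\ge2\tau$. Hence $\hat I_j-\hat I_{jl}\ge3\tau/2-o(1)$. ∎

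*Proof of Proposition 1.* When $C=I$, the value $\rho_{(k,j)}$ does not depend on $k$, and its minimum over $j$ is $\rho(J)$. For all balanced $U$, we have $t_1(U)=o(\sqrt{\ln p})$ and $t_0(U)\le\{1+o(1)\}\sqrt{2\ln p}$. Taking $U$ to be a whole minimizing column gives the asymptotic formula in (i).

Identity (2), applied to functions of $z_j$, shows that $\mathrm E(v^\top\psi\mid e_j)$ is $v_j$ times the marginal score. Hence $v^\top Jv\ge v_j^2I_j$, which completes (i).

For (ii), apply Theorem 2 with $q=1$ to the response with the smallest $I_j$. Its threshold is at least $\{2\ln p/(nI_j)\}^{1/2}$. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, 10, 647–671.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A., Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, 46, 1837–1875.

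Chen, Z., Jiang, Y. (2020). A two-stage sequential conditional selection approach to sparse high-dimensional multivariate regression models. *Annals of the Institute of Statistical Mathematics*, 72, 65–90.

Dembo, A., Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

Fan, J., Fan, Y., Barut, E. (2014). Adaptive robust variable selection. *The Annals of Statistics*, 42, 324–351.

Feng, O. Y., Kao, Y.-C., Xu, M., Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 695–709.

Javanmard, A., Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2869–2909.

Jin, J., Zhang, C.-H., Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15, 2723–2772.

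Lee, W., Liu, Y. (2012). Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. *Journal of Multivariate Analysis*, 111, 241–255.

Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. *Electronic Journal of Statistics*, 15, 5933–5994.

Morrison, R. E., Baptista, R., Marzouk, Y. (2017). Beyond normality: Learning sparse probabilistic graphical models in the non-Gaussian setting. arXiv:1711.00950.

Ndaoud, M., Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66, 2517–2532.

Perrot-Dockès, M., Lévy-Leduc, C., Sansonnet, L., Chiquet, J. (2018). Variable selection in multivariate linear models with high-dimensional covariance matrix estimation. *Journal of Multivariate Analysis*, 166, 78–97.

Rothman, A. J., Levina, E., Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *Journal of Computational and Graphical Statistics*, 19, 947–962.

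Roy, S., Tewari, A., Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

Wang, J. (2015). Joint estimation of sparse multivariate regression and conditional graphical models. *Statistica Sinica*, 25, 831–851.

Wasserman, L., Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics*, 37, 2178–2201.

Zhang, C.-H., Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76, 217–242.

Zhao, T., Kolar, M., Liu, H. (2014). A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.
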